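\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}

\title{A short proof of the exact converses\\ to a reverse AM--GM inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a positive random variable $X$ with finite $\E X$ and $\E\ln X$, Pinelis
found the exact upper bounds on both tails of $X/G_X$ in terms of the ratio
$A_X/G_X>1$ of the arithmetic and geometric means. We derive these bounds, for
both tails at once, from one application of the AM--GM inequality to the
quotient of $X$ by a two-valued random variable. The same step shows that the
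extremal distribution of $X/G_X$ is unique whenever the bound is less than $1$.
The other parts of Pinelis's theorem then take a few lines each.
\end{abstract}

\section{Introduction}\label{intro}

Call a random variable (r.v.) $X$ \emph{admissible} if it is positive and both
$\E X$ and $\E\ln X$ are finite. Its arithmetic and geometric means are then
\[
A_X:=\E X\quad\text{and}\quad G_X:=\exp\E\ln X.
\]
The function $\varphi(x):=x-1-\ln x$ is positive on $(0,\infty)$, except that
$\varphi(1)=0$, and
\begin{equation}\label{eq:gap}
A_X/G_X-1=\E\varphi(X/G_X).
\end{equation}
This gives the AM--GM inequality together with its equality case:
\begin{equation}\label{eq:amgm}
A_X\ge G_X,\quad\text{with equality only if $X=G_X$ almost surely (a.s.).}
\end{equation}

One may ask how likely $X$ is to be far from $G_X$ when $A_X/G_X$ is close to
$1$. Pinelis \cite[Theorem~2.1]{pinelis} answered this by finding the exact
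bound on each tail of $X/G_X$ for each value of $A_X/G_X>1$. He called these
bounds converses to a reverse AM--GM inequality. They play the role for the
logarithm that Cantelli's inequality plays for the square.

The proof in \cite{pinelis}, the only earlier one known to us, goes by duality.
It constructs a family of convex majorants $ax-b\ln x+c$ of the indicator of the
tail, and hence a family of bounds. A parameter is then chosen as the root of a
transcendental equation, whose uniqueness is checked for each tail by concavity
or convexity. Substituting that equation into the bound reduces it to the tail
probability of a two-point distribution.

Here we compare $X$ with the two-point distribution directly. Let $G_X=1$. If
the tail probability of $X$ is at least the claimed bound, then the two-valued
r.v.\ $Y$ can be placed on the same probability space in such a way that
$A_{X/Y}\le1=G_{X/Y}$. By \eqref{eq:amgm}, this forces $X=Y$ a.s. So there is no
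majorant to construct and no bound to simplify, and the uniqueness of the root
is a consequence. Apart from the sign of $\varphi$, the only analytic tool is
the intermediate value theorem.

The extremal distribution, the sign check that shows its existence, and the
reason for the non-attainment in part~(III) below are taken from \cite{pinelis}.
Integrating a product of two factors of the same sign is an old device, familiar
from Chebyshev's integral inequality and from the Neyman--Pearson lemma. The
latter also uses randomization to reach a prescribed probability; see
\cite[Section~3.2]{LR}. Means of two sequences were compared through the
monotonicity of their quotient by Marshall, Olkin and Proschan \cite{MOP}. No
result of these works is needed below.

\section{Basic results and discussion}\label{results}

We shall prove the following theorem, whose parts are numbered as in
\cite{pinelis}.

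\begin{theorem}[Pinelis]\label{th:main}
Fix a real $\mu>1$, and let $X$ be an admissible r.v.\ with
\begin{equation}\label{eq:mu}
A_X/G_X=\mu.
\end{equation}
\begin{enumerate}[\upshape(I)]
\item The function
\[
F(z):=(v-\mu)\ln z+(\mu-z)\ln v
\]
has exactly one root $z_v$ in $(0,1)$ if $v>\mu$, and exactly one root $z_v$ in
$(\mu,\infty)$ if $0<v<1$. In both cases
\[
p_v:=\frac{\mu-z_v}{v-z_v}\in(0,1),
\]
and
\begin{equation}\label{eq:tails}
\begin{aligned}
\P(X/G_X\ge v)&\le p_v&&\text{if }v>\mu,\\
\P(X/G_X\le v)&\le p_v&&\text{if }0<v<1.
\end{aligned}
\end{equation}

\item Both bounds are exact: for $v\in(0,1)\cup(\mu,\infty)$, a r.v.\ $X$ with
\begin{equation}\label{eq:law}
\P(X=v)=p_v=1-\P(X=z_v)
\end{equation}
satisfies \eqref{eq:mu} and gives equality in \eqref{eq:tails}.

\item With the suprema taken over all admissible $X$ satisfying \eqref{eq:mu},
\begin{equation}\label{eq:sup}
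\begin{aligned}
\sup\P(X/G_X\ge v)&=1&&\text{for all real }v\le\mu,\\
\sup\P(X/G_X\le v)&=1&&\text{for all real }v\ge1.
\end{aligned}
\end{equation}
If $1\le v\le\mu$, then neither supremum is attained.

\item Put $q_1:=1$ and
$q_v:=\min\big(1,\frac{\mu-1}{v-1-\ln v}\big)$ for the other $v>0$. Then
\[
\begin{aligned}
\P(X/G_X\ge v)&\le q_v&&\text{if }v\ge1,\\
\P(X/G_X\le v)&\le q_v&&\text{if }0<v\le\mu.
\end{aligned}
\]
For $v\in(0,1)\cup(\mu,\infty)$ these bounds are not exact: $p_v<q_v$.

\item Parts {\upshape(I), (II), (IV)} and the equalities \eqref{eq:sup} remain
true when \eqref{eq:mu} is relaxed to $A_X/G_X\le\mu$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part~(V) is worded less specifically in \cite{pinelis}, but its proof there also
concerns the bounds. It cannot extend to the non-attainment clause of~(III).
Indeed, if $1<v\le\mu$, then every $X$ with values in $[1,v]$ has
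$A_X/G_X\le\mu$ and $\P(X/G_X\le v)=1$.
\end{remark}

\begin{remark}
Claim \eqref{eq:claim} below also shows that, under $A_X/G_X\le\mu$, equality
holds in \eqref{eq:tails} \emph{only} if $X/G_X$ has the distribution
\eqref{eq:law}. This is not stated in \cite{pinelis}, although it could be
extracted from the duality argument too.
\end{remark}

The root $z_v$ can be written in terms of the real branches $W_0$ and $W_{-1}$
of Lambert's function, which invert $t\mapsto te^t$ on $(-1,\infty)$ and on
$(-\infty,-1)$, respectively. The formula, \cite[Proposition~2.5]{pinelis}, is
not needed for Theorem~\ref{th:main}. We include it because Rolle's theorem
replaces the three lemmas used in its original proof.

\begin{proposition}[Pinelis]\label{prop:W}
Let $\mu>1$, $v\in(0,1)\cup(\mu,\infty)$, and $s:=(v-\mu)/\ln v$. Then
\[
z_v=-s\,W_k\big(-e^{-\mu/s}/s\big),
\]
where $k=0$ if $v>\mu$ and $k=-1$ if $v<1$.
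\end{proposition}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Except in part~(III), we assume only that $A_X/G_X\le\mu$. This takes care
of~(V), since enlarging the class of r.v.'s preserves \eqref{eq:sup}.

\medskip\noindent\emph{Parts} (I) \emph{and} (II).
Rescale $X$ so that $G_X=1$, and hence $A_X\le\mu$. We have
\[
\begin{aligned}
F(0+)=-\infty&<0<(\mu-1)\ln v=F(1)&&\text{if }v>\mu,\\
F(\mu)=(v-\mu)\ln\mu&<0<\infty=F(\infty-)&&\text{if }0<v<1.
\end{aligned}
\]
So $F$ has a root in the stated interval. Let $z$ be any such root. Then $\mu$
is strictly between $z$ and $v$, so that $p:=(\mu-z)/(v-z)\in(0,1)$. Let $\nu$
be the distribution with mass $p$ at $v$ and mass $1-p$ at $z$. Any $Y\sim\nu$
has $\E Y=\mu$ and $\E\ln Y=F(z)/(v-z)=0$, that is,
\begin{equation}\label{eq:Y}
A_Y=\mu\quad\text{and}\quad G_Y=1.
\end{equation}
Let $T$ be the event $\{X\ge v\}$ if $v>\mu$, and $\{X\le v\}$ if $v<1$. In both
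cases
\[
T=\{(v-z)(X/v-1)\ge0\},
\]
and $\P(T)=p$ if $X\sim\nu$. We claim that, conversely,
\begin{equation}\label{eq:claim}
\P(T)\ge p\quad\Longrightarrow\quad X\sim\nu.
\end{equation}

Suppose that $\P(T)\ge p$, and take an event $B\subseteq T$ with $\P(B)=p$.
(Only the distribution of $X$ matters, so we may adjoin an independent coin with
probability $p/\P(T)$ of heads and let $B:=T\cap\{\text{heads}\}$.) Put $Y:=v$
on $B$ and $Y:=z$ off $B$. Then $Y\sim\nu$, and $X/Y$ is admissible. The product
$(Y-z)(X/Y-1)$ is nonnegative on $B$ and zero off $B$. Therefore, by
\eqref{eq:Y},
\[
0\le\E\Big[(Y-z)\Big(\frac XY-1\Big)\Big]
=A_X-\mu+z(1-A_{X/Y})\le z(1-A_{X/Y}).
\]
Thus $A_{X/Y}\le1$, whereas $G_{X/Y}=G_X/G_Y=1$. By \eqref{eq:amgm}, $X/Y=1$
a.s., which proves \eqref{eq:claim}.

It follows that $p$ is the maximum of $\P(T)$ over all admissible $X$ with
$G_X=1$ and $A_X\le\mu$, and that this maximum is attained at $X\sim\nu$. In
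particular, $p$ does not depend on which root was chosen, and so neither does
$z=(\mu-pv)/(1-p)$. This proves (I) and~(II).

\medskip\noindent\emph{Part} (III).
Fix $r\in(0,1)$, and let $X$ equal $t$ with probability $r$ and $1$ otherwise.
The ratio $A_X/G_X=(rt+1-r)/t^r$ is continuous in $t\ge1$, equals $1$ at $t=1$,
and tends to $\infty$ with $t$. So it equals $\mu$ for some $t>1$. As $t>A_X$
and $1<G_X$, we then have
\[
\P(X/G_X>\mu)=r\quad\text{and}\quad\P(X/G_X<1)=1-r.
\]
Since $r\in(0,1)$ is arbitrary, both equalities in \eqref{eq:sup} follow.

Now let $1\le v\le\mu$, and let $X$ satisfy \eqref{eq:mu}. If $X/G_X\ge v$ a.s.,
then $\ln X\ge\E\ln X$ a.s. If $X/G_X\le v$ a.s., then $X\le\E X$ a.s. Either
way $X$ is a.s.\ constant, contrary to $\mu>1$.

\medskip\noindent\emph{Part} (IV).
If $1\le v\le\mu$, then $\varphi(v)\le\mu-1$, so $q_v=1$ and there is nothing to
prove. For the other $v>0$, identity \eqref{eq:gap} applied to $Y\sim\nu$ gives
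\[
\mu-1=p_v\varphi(v)+(1-p_v)\varphi(z_v)>p_v\varphi(v).
\]
Hence $p_v<q_v$, and (IV) follows from~(I).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:W}]
We have $F(z_v)=0=F(v)$, and $F'(z)=(v-\mu)/z-\ln v$ vanishes only at $z=s$. By
Rolle's theorem, $s$ is strictly between $z_v$ and $v$. So $t:=-z_v/s$ satisfies
$t>-1$ if $v>\mu$, and $t<-1$ if $v<1$. The equation $F(z_v)=0$ says that
$z_v=e^{(z_v-\mu)/s}$, that is, $te^t=-e^{-\mu/s}/s$. Hence
$t=W_k(-e^{-\mu/s}/s)$.
\end{proof}

\end{document}
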